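# A Sharp Discount Threshold for Learning Reachable Sets by Temporal Differences on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little discounting can be used when a minimum discounted reward value function is learned by temporal differences. The setting is a Lipschitz system $\dot x=f(x)$ on an invariant cube, with multilinear grid interpolation, independent uniform samples and diminishing learning rates. Learning converges from every initialization if the discount rate is positive and at least $\frac12\operatorname{ess\,sup}(-\operatorname{div}f)$. In dimension two or more, the factor $\frac12$ cannot be lowered. Below this threshold, for each sufficiently small time step, we construct one Lipschitz system and reward for which, on infinitely many grids, the iterates diverge almost surely from every initialization. We also show that a strictly negative reward restores local convergence, with high probability, at every positive discount rate on sufficiently fine grids.

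## I. Introduction

Hamilton-Jacobi reachability describes the states that lead to a target set through the smallest value that a margin function takes along a trajectory [2]. The associated backup operator is not a contraction. Akametalu, Ghosh, Fisac and Tomlin [1] made it one by introducing the *minimum discounted reward* (MDR) problem. Their approximations of the reachable set tighten as the discount rate $\lambda$ decreases, and value iteration converges from any initialization for every $\lambda>0$.

For unknown dynamics they proposed a temporal difference (TD) rule in the style of [3], suggested grid interpolation as a function approximator, and left the analysis open. We ask how small $\lambda$ can be before this rule stops converging.

Earlier results do not settle the question. The convergence guarantees for discounted safety learning in [4], [5] are tabular, and the limitations proved in [6] concern exact fixed points. The MDR backup is an optimal stopping operator, for which Tsitsiklis and Van Roy [7] proved convergence with linear features under stationary sampling. Our sufficient condition adapts their argument and is of the "low distribution shift" type discussed in [8].

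Under other sampling distributions, TD can diverge with specially chosen features [9], [10], or with interpolating grids trained on selected transitions [11]. Averaging updates avoid this by changing the algorithm [12], [13]. Here the update is that of [1], the features are the standard ones, the sampling is uniform, and the grid may be arbitrarily fine.

The answer depends on how fast the flow compresses volume. Suppose that $-\operatorname{div}f\le2\kappa$.

- If $\lambda\ge\kappa$, TD converges on every grid from every initialization (Theorem 1).
- If $\lambda<\kappa$, the dimension is at least two and the time step is small, some such system and some Lipschitz reward make TD diverge from every initialization on infinitely many grids (Theorem 2). This is the main result.
- If the reward is strictly negative, then for every $\lambda>0$ and all sufficiently fine grids, TD converges with high probability from initializations near the solution. Under a boundary condition it also does so from the default initialization of [1] (Theorem 3).

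Section II sets up the problem. Sections III, IV and V prove the three theorems in order, and Section VI lists what remains open.

Throughout, $a^\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Background

### A. System Model

Let $\Omega=[0,1]^n$ be forward invariant for $\dot x=f(x)$, with $f$ Lipschitz. As in the learning problem of [1], any feedback policy has already been substituted. Write $\xi_x(t)$ for the trajectory from $x$, fix a time step $\Delta t>0$, and let $F(x)=\xi_x(\Delta t)$. Define

$$\kappa(f)=\tfrac12\operatorname*{ess\,sup}_{\Omega}(-\operatorname{div}f).$$

For $f\in C^1$ we also use the long-run rate

$$\bar\kappa(f)=\inf_{T>0}\max_{x\in\Omega}\frac1{2T}\int_0^T-\operatorname{div}f(\xi_x(t))\,dt\le\kappa(f).$$

The map $F$ is bi-Lipschitz, and Liouville's formula gives $\det DF\ge e^{-2\kappa(f)\Delta t}$ almost everywhere. Hence, in the norm of $L^2(\Omega)$,

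$$\|g\circ F\|\le e^{\kappa(f)\Delta t}\|g\|.\tag{1}$$

### B. Minimum of Discounted Rewards

The target is $\{l<0\}$, where $l:\Omega\to[-L,L]$ is Lipschitz. We call $h=l-L\le0$ the *reward*. In [1], $l$ is a signed distance clipped at $L$, so $h$ vanishes wherever the distance to the target is at least $L$.

For $\lambda>0$ and $\gamma=e^{-\lambda\Delta t}$, the backup operator is

$$B[g]=\min\{h,\gamma\,g\circ F\}.$$

It satisfies $|B[g]-B[g']|\le\gamma|g-g'|\circ F$. Its bounded fixed point is the discrete-time MDR value function $U=\inf_{k\ge0}\gamma^k\,h\circ F^k$.

### C. Temporal Differences on a Grid

Divide $\Omega$ into $N^n$ equal cubic cells, with nodes $y_j$ and multilinear hat functions $\phi_j$. A *grid function* is a function $U_\theta=\sum_j\theta_j\phi_j$. We write $\vec g$ for the vector of nodal values of a function $g$. On every cell, a grid function $g$ satisfies

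$$\sum_{\text{vertices }y_j}g(y_j)^2\le6^n\cdot(\text{mean of }g^2\text{ on the cell}),\tag{2}$$

because the Gram matrix of the two hats on a unit interval has least eigenvalue $1/6$.

With this approximator, the rule of [1, Section V-B] is

$$\theta^{i+1}=\theta^i+\alpha_i\,\phi(x_i)\big(\min\{h(x_i),\gamma U_{\theta^i}(F(x_i))\}-U_{\theta^i}(x_i)\big).\tag{3}$$

We take the $x_i$ independent and uniform on $\Omega$. The learning rates $\alpha_i\in(0,1]$ are deterministic, with $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$.

Write (3) as $\theta^{i+1}=\theta^i+\alpha_id_i$. Then $|d_i|\le C(1+|\theta^i|)$, and the conditional mean of $d_i$ is $G(\theta^i)$, where

$$G(\theta)=\int_\Omega\phi\,(B[U_\theta]-U_\theta)$$

is a Lipschitz vector field.

An event holds *with high probability* if its probability tends to one as $\sum\alpha_i^2\to0$, with the system, grid and initialization fixed. We use the following consequence of martingale convergence and Doob's inequality. For bounded martingale differences $\zeta_i$, the tails $t_i=\sum_{j\ge i}\alpha_j\zeta_j$ satisfy

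$$t_i\to0\ \text{ a.s.},\qquad\sup_i(|t_i|+\alpha_i)\le\epsilon\ \text{ with high probability, for each }\epsilon>0.\tag{4}$$

Absorbing noise into these tails is a standard device of stochastic approximation [15].

## III. Discounting Against Compression

We first prove two facts about weighted norms, which the lower bound also needs. A *weight* is a positive continuous function $w$. It is *$\delta$-slow*, for $0\le\delta\le1$, if it varies by a factor of at most $1+\delta$ on each cell. Put $\|g\|_{w,A}^2=\int_Awg^2$, omitting $w$ when $w=1$ and $A$ when $A=\Omega$. For a grid function $g$, let $g^w$ be the grid function with nodal values $w(y_j)g(y_j)$.

**Lemma 1.** *If $w$ is $\delta$-slow, $A$ is a union of cells, $g$ is a grid function and $u\in L^2$, then*

$$\Big|\int_A(g^w-wg)\,u\Big|\le C_n\delta\,\|g\|_{w,A}\|u\|_{w,A},\qquad C_n=\sqrt{2\cdot6^n}.$$

*Proof.* On a cell, $|g^w-wg|\le\delta w\max_j|g(y_j)|$, where the maximum is over its vertices. By (2), the integral of $w\max_jg(y_j)^2$ over the cell is at most $2\cdot6^n$ times that of $wg^2$. Apply the Cauchy-Schwarz inequality. ∎

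**Lemma 2.** *Let $f\in C^1$ and $\kappa'>\bar\kappa(f)$. There is a weight $w$, equal to $1$ outside the support of $f$, such that*

$$\|g\circ F\|_{w,A}\le e^{\kappa'\Delta t}\|g\|_{w,A}$$

*for every $g\in L^2$ and every measurable forward invariant set $A$.*

*Proof.* Choose $T$ so that the average of $\operatorname{div}f$ along every trajectory of duration $T$ is at least $-2\kappa'$. Set

$$\log w(x)=\int_0^T(1-t/T)\operatorname{div}f(\xi_x(t))\,dt.$$

Along trajectories, $\frac{d}{dt}\log w\ge-\operatorname{div}f-2\kappa'$. Thus $w(x)\le e^{2\kappa'\Delta t}w(F(x))\det DF(x)$, and a change of variables finishes the proof. ∎

**Theorem 1.** *Suppose that either*

*(a) $\lambda\ge\kappa(f)$ and $N$ is arbitrary, or*

*(b) $f\in C^1$, $\lambda>\bar\kappa(f)$ and $N$ is sufficiently large.*

*Then $G$ has a unique zero $\theta^*$, and (3) converges to it almost surely from every initialization. In case (b), and in case (a) with strict inequality,*

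$$\|U_{\theta^*}-U\|\le C\inf_\theta\|U_\theta-U\|,$$

*with $C$ independent of $N$.*

*Proof.* In case (a), take $w=1$, $\delta=0$ and $\kappa'=\kappa(f)$. In case (b), take $\bar\kappa(f)<\kappa'<\lambda$ and the weight of Lemma 2. This weight is $\delta$-slow with $\delta\to0$ as $N\to\infty$.

Let $g=U_\theta-U_{\theta'}$. Lemma 1, together with (1) or Lemma 2, gives

$$\int g^w\big(B[U_\theta]-B[U_{\theta'}]-g\big)\le-\big(1-e^{(\kappa'-\lambda)\Delta t}-2C_n\delta\big)\|g\|_w^2.\tag{5}$$

The left side is the inner product of $\theta-\theta'$ and $G(\theta)-G(\theta')$, with coordinates weighted by $w(y_j)$. Except in the equality case of (a), it is therefore at most $-c|\theta-\theta'|^2$.

In the equality case, $\gamma\|g\circ F\|\le\|g\|$, so the left side is at most

$$-\tfrac12\big\|\,|g|-\gamma|g\circ F|\,\big\|^2.$$

If $g\ne0$, the continuous function inside the norm is positive at a maximum point of $|g|$. Homogeneity and compactness again give the bound $-c|\theta-\theta'|^2$.

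It follows that $\theta\mapsto\theta+aG(\theta)$ is a contraction for small $a>0$ in the weighted Euclidean norm, so $G$ has a unique zero $\theta^*$. The squared distance $V_i$ from $\theta^i$ to $\theta^*$ in this norm satisfies

$$\mathbb E[V_{i+1}\mid\theta^0,\dots,\theta^i]\le(1+C\alpha_i^2)V_i-c\alpha_iV_i+C\alpha_i^2.$$

By the Robbins-Siegmund theorem [14], such an inequality implies that, almost surely, $V_i$ converges and $\sum\alpha_iV_i<\infty$. Hence $V_i\to0$.

Finally, take $\theta=\theta^*$ in (5). Outside the equality case we obtain

$$c\|g\|_w^2\le\int g^w(B[U_{\theta'}]-U_{\theta'})\le C\|g\|_w\|U_{\theta'}-U\|_w,$$

with constants independent of $N$. The triangle inequality gives the error bound. ∎

## IV. How Little Can We Discount?

We now show that the condition in Theorem 1(a) is sharp. The construction places a sink at a grid node. Since the flow moves points up the hat function of that node, a negative value there reinforces itself, as in the one-parameter examples of [10]. The neighboring values would normally follow it down and end the growth. We prevent this with small vortices, which compress no volume but force the learned function to be nearly constant over a large surrounding region.

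### A. A Criterion for Divergence

The next lemma is a stochastic form of Chetaev's instability argument [17].

**Lemma 3.** *Let $\Psi$ have a Lipschitz gradient, and consider the inequality*

$$\nabla\Psi(\theta)\cdot G(\theta)\ge c\,(1+|\theta|^2).\tag{6}$$

*If (6) holds everywhere, then $\Psi(\theta^i)\to\infty$ almost surely from every initialization. If it holds on $\{\Psi\ge A\}$ and $\Psi(\theta^0)>A$, then $\Psi(\theta^i)\to\infty$ with high probability.*

*Proof.* Let $q_i=1+|\theta^i|^2$, so that $|q_{i+1}-q_i|\le C\alpha_iq_i$. The variables

$$\zeta_i=\nabla\Psi(\theta^i)\cdot(d_i-G(\theta^i))/q_i$$

are bounded martingale differences. Let $t_i$ be their tails. Whenever (6) holds at $\theta^i$,

$$\Psi(\theta^{i+1})-\Psi(\theta^i)\ge(c-C\alpha_i)\alpha_iq_i+q_i(t_i-t_{i+1}).$$

Fix $k$, and put $\epsilon=\sup_{j\ge k}(|t_j|+\alpha_j)$ and $S_i=\sum_{j=k}^{i-1}\alpha_jq_j$. Summation by parts gives

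$$\Big|\sum_{j=k}^{i-1}q_j(t_j-t_{j+1})\Big|\le2\epsilon(q_k+CS_i).$$

Consequently, as long as (6) has applied,

$$\Psi(\theta^i)\ge\Psi(\theta^k)-2\epsilon q_k+(c-3C\epsilon)S_i.$$

Also $S_i\to\infty$, because $q_j\ge1$.

For the first assertion, use (4) to choose $k$ with $3C\epsilon<c$. For the second, take $k=0$. With high probability, $3C\epsilon<c$ and $2\epsilon q_0<\Psi(\theta^0)-A$. Induction then keeps the iterates in $\{\Psi\ge A\}$. ∎

### B. A Sink Among Vortices

Fix $n\ge2$ and $0<\lambda<\kappa$. In this subsection, lengths and integrals are measured in units of one cell, with the origin at a node $y_0$. Let

$$P=[-1,1]^n,\qquad Q=[-m,m]^n,$$

where the integer $m\ge2$ will be chosen later. The hat $\phi_0$ is supported on $P$, and $\|\phi_0\|\le1$. We define a smooth field $f_Q$ supported in the interior of $Q$.

*The sink.* On $P$, set

$$f_Q(x)=-\frac{2\kappa}{n}\chi(x)\psi(x)\,x,\qquad\psi(x)=\frac{|x|^2}{|x|^2+\sigma^2}.$$

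Here $\sigma>0$, and $\chi$ is a smooth cutoff supported in the interior of $P$, with $0\le\chi\le1$ and $x\cdot\nabla\chi\le0$. Since $x\cdot\nabla\psi=2\psi(1-\psi)$,

$$-\operatorname{div}f_Q\le2\kappa\chi\psi(2-\psi)\le2\kappa.$$

Along a nonzero trajectory this also gives $-\operatorname{div}f_Q\le-2n\frac d{dt}\log|x|$, while $\frac d{dt}|x|^{-2}\le4\kappa/(n\sigma^2)$. Thus every trajectory in $P$ satisfies

$$\int_0^T-\operatorname{div}f_Q\,dt\le n\log(1+4\kappa T/\sigma^2).\tag{7}$$

As $\chi\psi\to1$ almost everywhere on $P$, dominated convergence and integration by parts give

$$\int\phi_0\,f_Q\cdot\nabla\phi_0\longrightarrow-\frac\kappa n\int x\cdot\nabla(\phi_0^2)=\kappa\|\phi_0\|^2.$$

Fix $\chi$ and $\sigma$ so that this integral exceeds $\lambda\|\phi_0\|^2$. There are then constants $\beta,C_1>0$ such that, for all small $\Delta t$ and all grid functions $g$,

$$\int\phi_0(\gamma\,\phi_0\circ F-\phi_0)\ge\beta\Delta t,\qquad\|\gamma\,g\circ F-g\|_P\le C_1\Delta t\,\|g\|_P.\tag{8}$$

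The first inequality follows by differentiating at $\Delta t=0$. The second holds because $|F(x)-x|=O(\Delta t)$ on $P$ and the Lipschitz constant of $g$ there is $O(\|g\|_P)$.

*The vortices.* Fix an angle $\vartheta\in(0,\pi/2]$. Inside each cell of $Q\setminus P$, choose $n-1$ disjoint balls. In the $j$th ball, let $f_Q$ rotate the coordinates $(x_j,x_{j+1})$ about the center. The angular speed is $\vartheta/\Delta t$ times a fixed smooth radial cutoff that equals $1$ near the center. Set $f_Q=0$ elsewhere.

On $Q\setminus P$ the field is divergence free, and $F$ does not depend on $\Delta t$. Define

$$\mathcal E(r)=\|r\circ F-r\|^2_{Q\setminus P}.$$

No nonzero linear form in two variables, and no nonzero multiple of their product, is invariant under rotation by $\vartheta$. A grid function with $\mathcal E(r)=0$ is therefore constant on each cell of $Q\setminus P$, and hence on that whole connected set.

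If also $r(0)=0$, then $r=a(1-\phi_0)$ on $Q$ for some $a$. In that case $\|r\|_P^2\le\|r\|^2_{Q\setminus P}/(m^n-1)$, and $1/(m^n-1)<2/m^2$. By compactness in the finite-dimensional space of grid functions on $Q$, there is a constant $K_m$, independent of $\Delta t$, such that

$$\|r\|_P^2\le\frac2{m^2}\|r\|^2_{Q\setminus P}+K_m\mathcal E(r)\qquad\text{whenever }r(0)=0.\tag{9}$$

**Lemma 4.** *There are $m$ and $\Delta t_0>0$, and for each $\Delta t\le\Delta t_0$ a number $\delta\in(0,1]$, with the following property on every grid containing $Q$. Suppose that $f=f_Q$ on $Q$, that $\eta>0$, and that $w$ is a $\delta$-slow weight equal to $1$ on $Q$ with*

$$\|g\circ F\|_{w,\Omega\setminus Q}\le e^{\lambda\Delta t/2}\|g\|_{w,\Omega\setminus Q}\ \text{ for all }g,\qquad\|h+\eta\phi_0\|_w\le\delta\eta.\tag{10}$$

*Then, writing $b=-\theta_0$, the function*

$$\Psi(\theta)=\int_0^b\max\{s,\eta\}\,ds-\tfrac12\big((\eta-b)^+\big)^2-\tfrac12\sum_{j\ne0}w(y_j)\theta_j^2$$

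*satisfies (6) everywhere, for some $c>0$.*

*Proof.* Put

$$v=-U_\theta,\qquad r=v-b\phi_0,\qquad\bar b=\max\{b,\eta\},\qquad z=v-\bar b\phi_0,$$

and let $D=\max\{-h,\gamma\,v\circ F\}-v$. Differentiating $\Psi$ gives

$$N^n\,\nabla\Psi\cdot G=\int(\bar b\phi_0-z^w)\,D.\tag{11}$$

The sets $P$, $Q\setminus P$ and $\Omega\setminus Q$ are forward invariant, and $v=r=z$ outside $P$. We take $\lambda\Delta t\le\frac12$, and first assume that $h=-\eta\phi_0$ exactly.

*Growth at the sink.* We have $\phi_0\ge0$ and $D\ge\gamma\,v\circ F-v$. By (8),

$$\int\phi_0D\ge\Delta t\,\big(\beta\bar b-C_1\|z\|_P\big).\tag{12}$$

*The contribution of $P$.* Let $Y=-\int_Pz\,(\eta\phi_0-v)^+$. If $b\ge\eta$, then $z=r$, and the positive part is nonzero only where $z<0$. If $b<\eta$, then $Y=\|z^-\|_P^2$ and $z\le r$. In both cases,

$$Y\ge0,\qquad\|z\|_P^2\le Y+\|r\|_P^2.\tag{13}$$

The function $D$ differs from $(\eta\phi_0-v)^+$ by at most $|\gamma\,v\circ F-v|$. Hence (8) gives

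$$\int_PzD\le-Y+C_1\Delta t\,\|z\|_P\big(\bar b+\|z\|_P\big).\tag{14}$$

*The contribution of the vortices.* On $Q\setminus P$ we have $D=\gamma\,r^+\circ F-r$, and $F$ preserves volume. With norms and integrals taken over this set,

$$\int rD\le-(1-\gamma)\|r\|^2-\gamma\Big(\|r^-\|^2+\tfrac12\|r^+\circ F-r^+\|^2\Big).$$

The last bracket is at least $\mathcal E(r)/6$, since $\|r\circ F-r\|\le\|r^+\circ F-r^+\|+2\|r^-\|$.

*The contribution of the exterior.* On $\Omega\setminus Q$, Lemma 1 and (10) give

$$\int_{\Omega\setminus Q}r^wD\le-\big(1-e^{-\lambda\Delta t/2}-2C_n\delta\big)\|r\|^2_{w,\Omega\setminus Q}.$$

Take $\delta\le\lambda\Delta t/(16C_n)$, and put $X=\|r\|^2_{w,\Omega\setminus P}$. Since $\gamma\ge\frac12$, the last two estimates yield

$$\int_{\Omega\setminus P}z^wD\le-\frac{\mathcal E(r)}{12}-\frac{\lambda\Delta t}4X.\tag{15}$$

*Choice of constants.* Let $K=1+C_1+2C_1^2/\beta$. By (12), (14), (15) and Young's inequality, the integral in (11) is at least

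$$\Delta t\Big(\frac\beta2\bar b^2+(1-K)\|z\|_P^2+\frac\lambda4X\Big)+Y+\frac{\mathcal E(r)}{12}.$$

By (9) and (13),

$$\|z\|_P^2\le Y+\frac2{m^2}X+K_m\mathcal E(r).$$

Choose $m$ with $2K/m^2\le\lambda/8$. Then choose $\Delta t_0$ small enough for the preceding estimates and so that $K\Delta t_0\le1$ and $12KK_m\Delta t_0\le1$. The integral in (11) is now at least

$$\Delta t\Big(\frac\beta2\bar b^2+\|z\|_P^2+\frac\lambda8X\Big)\ge c_1\Delta t\,\big(\bar b^2+\|z\|_w^2\big),\tag{16}$$

where $c_1=\min\{\beta/2,1,\lambda/8\}$.

*General $h$.* Replacing $-\eta\phi_0$ by $h$ changes $D$ pointwise by at most $|h+\eta\phi_0|$. By Lemma 1, (10) and $\eta\le\bar b$, it changes (11) by at most $C\delta(\bar b^2+\|z\|_w^2)$, with $C$ depending only on $n$. Decrease $\delta$ until this is at most half the right side of (16).

Finally, $\bar b\ge\eta>0$ and $v=\bar b\phi_0+z$, so $\bar b^2+\|z\|_w^2\ge c(1+|\theta|^2)$. This proves (6). ∎

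The gradient of $\Psi$ is Lipschitz, and $\Psi\to\infty$ forces $\theta_0\to-\infty$. Taking $f=f_Q$, $w=1$ and $h=-\eta\phi_0$ therefore already gives a smooth divergent example on every grid with $N\ge2m$. Its Lipschitz constant does not depend on $N$.

Moreover, $\Delta t\operatorname{Lip}(f_Q)=O(\vartheta+\Delta t)$, which can be made arbitrarily small. Divergence does not require a time step that is large for the dynamics.

### C. One System for Infinitely Many Grids

We return to the unit cube and combine copies of $f_Q$ at different scales.

**Theorem 2.** *Let $n\ge2$, $0<\lambda<\kappa$ and $\Delta t\le\Delta t_0$, with $\Delta t_0$ from Lemma 4. Let $l_0:\Omega\to[-L,L]$ be Lipschitz and equal to $L$ on a nonempty open set, and let $0<s<L$. There exist*

- *a Lipschitz field $f$, vanishing on $\partial\Omega$, with $\kappa(f)\le\kappa$, and*
- *a function $l:\Omega\to[-L,L]$ with the same target as $l_0$, such that $l-l_0$ has supremum norm and Lipschitz constant at most $s$,*

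*for which the following hold for infinitely many $N$.*

*(a) From every initialization, one coordinate of the iterates (3) tends to $-\infty$ almost surely.*

*(b) If $l-L$ is replaced by any other Lipschitz reward, that coordinate tends to $-\infty$ with high probability from each initialization in a nonempty open set.*

*Proof.* Choose disjoint open balls $O_k$ in the interior of $\Omega$ on which $l_0=L$, with dyadic centers $a_k$ and radii $\rho_k$. At stage $k$ we choose a large power of two $N=N_k$, for which $a_k$ is a node. We add $N^{-1}f_Q(N(x-a_k))$ to the field. We also subtract $\eta\phi_0$ from $l$, where $\eta=s/(\sqrt nN)$ and $\phi_0$ is the hat at $a_k$. Both changes are supported in $Q_k=a_k+Q/N$, which lies within distance $\rho_k/2$ of $a_k$ for large $N$.

We check (10) for the system obtained after stage $k$. By (7), the field built in the earlier stages has $\bar\kappa\le0$. Lemma 2, with $\kappa'=\lambda/2$, supplies a weight $w_0$ for it. This weight does not depend on $N$ and equals $1$ on $O_k$. Set

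$$w(x)=w_0(x)\exp\Big(-\frac{\delta N}{4\sqrt n}\min\{\operatorname{dist}(x,Q_k),\rho_k/2\}\Big).$$

Then $w=1$ on $Q_k$, and $w$ is $\delta$-slow for large $N$. The flow fixes $O_k\setminus Q_k$ pointwise. Outside $O_k$ it is the earlier flow, and $w/w_0$ is constant there. This gives the first condition in (10).

The function $h+\eta\phi_0$ is bounded by $2L$ and vanishes on $O_k$. Its weighted norm, in cell units, is therefore $O(N^{n/2}e^{-cN})$. For large $N$ this is less than $\delta\eta$, which is the second condition. Fix such an $N_k$. Lemma 4 gives a function $\Psi_k$ satisfying (6) on this grid.

Later stages change $F$ and $h$ only on $\bigcup_{j>k}Q_j$. On grid $N_k$ they therefore change $G(\theta)$ by at most

$$C(1+|\theta|)\sum_{j>k}(2m/N_j)^n.$$

Since $\nabla\Psi_k$ grows at most linearly, we can let the $N_j$ increase so fast that (6) survives for every $k$, with half its constant.

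The added fields have disjoint supports, and rescaling preserves their Lipschitz constants and divergence bounds. Their sum converges uniformly, so it is Lipschitz and has $\kappa(f)\le\kappa$. The bounds on $l-l_0$ follow in the same way. The target is unchanged because $l\ge L-s>0$ on the balls. The first part of Lemma 3 now proves (a).

Changing the reward changes $G$ by a bounded amount. Inequality (6), with a smaller constant, then holds outside a bounded set, and hence on $\{\Psi_k\ge A\}$ for large $A$. The set $\{\Psi_k>A\}$ is open and nonempty, so the second part of Lemma 3 proves (b). ∎

**Corollary.** *Fix $n\ge2$ and $\lambda,\kappa>0$. The iteration (3) converges almost surely for all systems with $\kappa(f)\le\kappa$ and all Lipschitz rewards, time steps, grids and initializations if and only if $\lambda\ge\kappa$.*

## V. Restoring Convergence

Theorem 2(a) uses a region where $h$ is close to zero. We now take $L$ strictly larger than $\max l$, so that $h\le-h_0<0$. Only finitely many $k$ then matter in $U=\inf_k\gamma^k\,h\circ F^k$. Thus $U$ is Lipschitz, and $U\le-h_0$.

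### A. An Arbitrarily Strong Local Contraction

**Lemma 5.** *Let $\delta_0=(1-\gamma)h_0/2$, $p>0$ and $\omega=e^{-pU}$. If $g$ and $g'$ are within $\delta_0$ of $U$ in the supremum norm, then*

$$\|\omega\,(B[g]-B[g'])\|_\infty\le e^{-p\delta_0}\|\omega\,(g-g')\|_\infty.$$

*Proof.* If the two backups differ at $x$, then one of $\gamma g(F(x))$ and $\gamma g'(F(x))$ is below $h(x)$. Hence $h(x)>\gamma U(F(x))-\delta_0$. Since $U=B[U]$,

$$U(x)\ge\gamma U(F(x))-\delta_0\ge U(F(x))+\delta_0.$$

At every such point, $\omega(x)\le e^{-p\delta_0}\omega(F(x))$. ∎

The modulus can be made as small as we wish without changing $\lambda$. This depends on the minimum in the backup. For a sum of discounted rewards, adding a constant to $g$ shows that the modulus is at least $\gamma$ in every norm.

### B. Convergence at Every Discount Rate

**Theorem 3.** *Let $f$ be Lipschitz, $\lambda,\Delta t>0$ and $\max h<0$. There are $\rho,C>0$ such that, for all sufficiently large $N$, the field $G$ has a zero $\theta^*$ with $\|U_{\theta^*}-U\|_\infty\le C/N$. The iterates (3) converge to $\theta^*$ with high probability if either*

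*(a) $|\theta^0-\vec U|_\infty\le\rho$, or*

*(b) $\theta^0=\vec h$ and $F$ fixes every point of $F(\Omega)\cap\partial\Omega$.*

The boundary condition in (b) holds if $f$ points strictly inward on $\partial\Omega$, and also if it vanishes there, as in Theorem 2.

*Proof.* Define

$$Jg=N^n\int\phi\,g,\qquad M=N^n\int\phi\phi^{\mathsf T},\qquad H=I-M,\qquad\mu=6^{-n}.$$

For a weight $\omega$, write $|\theta|_\omega=\max_j\omega(y_j)|\theta_j|$.

*A norm for the mean update.* By (2) and the row sums of $M$, its spectrum lies in $[\mu,1]$. The entries of $H^k$ are thus at most $(1-\mu)^k$ in absolute value, and they vanish between nodes more than $k$ cells apart. As in the usual decay estimates for band matrices [16], every $(\mu/2)$-slow weight satisfies

$$|H^k\theta|_\omega\le(2k+1)^n(1-\mu/2)^k|\theta|_\omega\le A(1-\mu/4)^k|\theta|_\omega,\tag{17}$$

where $A$ depends only on $n$. Such a weight also satisfies $|Jg|_\omega\le2\|\omega g\|_\infty$ and $\|\omega U_\theta\|_\infty\le2|\theta|_\omega$.

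Choose $p$ with $4Ae^{-p\delta_0}\le\mu/8$. The weight $\omega=e^{-pU}$ is $(\mu/2)$-slow for large $N$. Set

$$|\theta|_*=\sup_{k\ge0}(1-\mu/4)^{-k}|H^k\theta|_\omega.$$

This norm is equivalent to $|\cdot|_\infty$ uniformly in $N$, and $|H\theta|_*\le(1-\mu/4)|\theta|_*$. By Lemma 5, the map

$$\Gamma(\theta)=\theta+N^nG(\theta)=H\theta+JB[U_\theta]$$

has Lipschitz constant at most $1-\mu/8$ on a ball $|\theta-\vec U|_*\le4R$, where $R>0$ is independent of large $N$.

Since $U$ is Lipschitz, $|\Gamma(\vec U)-\vec U|_*=O(1/N)$. For large $N$ the ball is therefore invariant and contains a fixed point $\theta^*$ with $|\theta^*-\vec U|_*=O(1/N)$. This gives the error bound. By convexity, for $\alpha\le1$ and $|\theta-\theta^*|_*\le3R$,

$$|\theta+\alpha G(\theta)-\theta^*|_*\le\big(1-\alpha\mu N^{-n}/8\big)|\theta-\theta^*|_*.\tag{18}$$

Choose $\rho$, independent of large $N$, so that $|\theta-\vec U|_\infty\le\rho$ implies $|\theta-\theta^*|_*\le R$.

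*The default initialization.* Under (b), we show that the solution of

$$\dot\theta=N^nG(\theta),\qquad\theta(0)=\vec h,\tag{19}$$

comes within $\rho$ of $\vec U$. Let $g_t$ solve $\dot g=B[g]-g$ in $C(\Omega)$, with $g_0=h$. Then $\|g_t-U\|_\infty\le Ce^{-(1-\gamma)t}$. At fixed points of $F$ we have $g_t=h$, so $\dot g_t$ vanishes on $F(\Omega)\cap\partial\Omega$.

Fix $T$. Uniformly for $t\le T$, the nodal vector $\vec g_t$ satisfies (19) with residual

$$\Big(N^n\int\phi_j-1\Big)\dot g_t(y_j)+o(1)\qquad(N\to\infty).$$

The first term vanishes at interior nodes. To handle the boundary nodes, use the weight

$$\nu=\max\{s,\,1-\operatorname{dist}(\cdot,F(\Omega))/s\},\qquad0<s<1.$$

Since $\nu\circ F=1$, we have $\|B[g]-B[g']\|_\infty\le\|\nu(g-g')\|_\infty$. Thus $N^nG$ has Lipschitz constant at most $4$ in $|\cdot|_\nu$ for large $N$. Grönwall's inequality gives

$$\limsup_{N\to\infty}\,\sup_{t\le T}\|B[U_{\theta(t)}]-B[g_t]\|_\infty\le2Te^{4T}\max_{t\le T,\;x\in\partial\Omega}\nu(x)|\dot g_t(x)|.$$

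The right side tends to zero as $s\to0$, by continuity and compactness. Hence the left side is zero.

The difference $u=\theta-\vec U$ therefore satisfies

$$\dot u=-Mu+J\big(B[U_\theta]-U_{\vec U}\big),$$

with forcing bounded by $Ce^{-(1-\gamma)t}+o(1)$ on $[0,T]$. By (17) with $\omega=1$, the matrix $e^{-tM}=e^{-t}e^{tH}$ has maximum norm at most $Ae^{-\mu t/4}$. Variation of constants gives

$$\limsup_{N\to\infty}|u(T)|_\infty\le C(1+T)e^{-cT},$$

which is below $\rho$ for large $T$.

*The sampling noise.* Fix a large $N$. In either case, the mean trajectory from $\theta^0$ reaches the ball $|\theta-\theta^*|_*\le R$ in finite time. Let $\mathcal K$ be a bounded neighborhood of this trajectory segment and of the ball of radius $3R$. Apply (4) to

$$\zeta_i=(d_i-G(\theta^i))\,\mathbf 1\{\theta^i\in\mathcal K\}.$$

While $\theta^i\in\mathcal K$, the corrected iterates $\hat\theta^i=\theta^i+t_i$ satisfy

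$$\hat\theta^{i+1}=\hat\theta^i+\alpha_iG(\hat\theta^i-t_i).$$

With high probability, $\sup_i(|t_i|+\alpha_i)$ is small enough that this perturbed Euler scheme follows the mean trajectory into the ball of radius $2R$, with $\theta^i$ remaining in $\mathcal K$. From then on, (18) gives

$$|\hat\theta^{i+1}-\theta^*|_*\le(1-c\alpha_i)|\hat\theta^i-\theta^*|_*+C\alpha_i|t_i|.$$

For sufficiently small tails, this keeps $\hat\theta^i$ in the ball of radius $3R$ and $\theta^i$ in $\mathcal K$. Since $t_i\to0$ and $\sum\alpha_i=\infty$, it also gives $\theta^i\to\theta^*$. ∎

By Theorem 2(b), this result cannot be extended to arbitrary initializations.

## VI. Conclusions and Future Work

MDR value iteration allows an arbitrarily small discount and an arbitrary initialization together. Its TD counterpart, with grid interpolation and uniform sampling, does not. In dimension at least two, a guarantee over all systems with $-\operatorname{div}f\le2\kappa$ requires exactly $\lambda\ge\kappa$, and refining the grid need not help. Taking $L$ strictly above the largest margin permits every positive discount rate on fine grids, provided the initialization is restricted.

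Several questions remain. The fixed system of Theorem 2 is only Lipschitz and depends on the time step, and we have not shown that the rate $\bar\kappa$ in Theorem 1(b) is sharp for a fixed smooth system. The threshold in dimension one is also undetermined. Theorem 3 is qualitative, and its proof may require very fine grids when $\gamma$ is near one. Useful bounds on that grid size, and extensions to samples collected along episodes, are natural next steps.
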